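# Model-Free Extremum Seeking to the Least Reachable Energy for Confined Bilinear Schrödinger PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one extremum-seeking (ES) controller that minimizes the energy of every bilinear Schrödinger system $i\psi_t=(H+\theta(t)B)\psi$ in which $B$ is bounded and $\operatorname{tr}e^{-\kappa H}<\infty$ for some $\kappa>0$. The controller knows neither the self-adjoint operators $H,B$ nor the finite-energy initial state. It receives only samples of the mean energy along a single trajectory, taken without back-action and corrupted by uncorrelated zero-mean noise of bounded variance. Almost surely, the input tends to zero, the energy converges to the least value approachable with full knowledge of the system, and the state approaches the set of minimizers in the energy norm. No controllability or nonresonance condition is required. The proof shows that the reachable set has no energy barriers and that a vanishing probing signal can forecast the effect of large inputs. The result is asymptotic and gives no convergence rate.

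## I. Introduction

Extremum seeking through partial differential equations (PDEs) usually combines an unknown map with known dynamics, which are compensated by backstepping [1], [2]. For diffusion with a collocated cost, the coefficients need not be known [3]. Biazetto, de Andrade, Oliveira and Krstic [4] brought ES to the Schrödinger equation and later treated the related beam equation [5]. The design in [4] concerns a known, one-dimensional, boundary-actuated equation. It uses the distributed state and aims at local convergence to a neighborhood of the optimum.

The motivation given in [4] is quantum control, where an external field acts bilinearly and the evolution is unitary. In that setting, approximate controllability is known under nonresonance conditions [6]. Beauchard and Nersesyan [7] stabilize the ground state semiglobally and weakly in $H^2$, using the model, the full state, and nonresonance and coupling conditions. Learning control [8] needs no model but prepares the initial state again for every trial. Energy extraction from unknown states has been studied through Lyapunov feedback in spin systems [9] and through operations on many copies with a known Hamiltonian [10].

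This paper asks whether the measured energy alone suffices to optimize an unknown quantum system along one trajectory. Theorem 2 gives a positive answer for bounded couplings under the trace condition, which includes Schrödinger operators on bounded domains of any dimension. One controller attains the full-information optimum for all these systems. In particular, it prepares a ground state whenever one is approximately reachable. To our knowledge, no earlier feedback result does this without a model.

There are three obstacles. Every probe leaves a permanent disturbance, because the plant has no fading memory. Derivatives of a fixed order need not distinguish an optimum from a nonoptimal state. Finally, energy can remain in ever higher modes while the state converges in $L^2$. We handle the first two with a nested probing signal. For the third, we learn the optimal value by forecasting inputs that would undo the past control. We then prove that this value can be approached with arbitrarily small overshoot (Theorem 1).

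Several ingredients have precedents. Vanishing probes appear in [2], and demodulation of higher derivatives in [11]. Recurrence is used to reverse quantum dynamics in [12], [13]. Theorem 1 extends finite-dimensional facts about linear functions on adjoint orbits [14], [15]. Its proof uses approximable directions, as in [16], and the principle that integrable roots force local finiteness [17].

Section II states the problem. Section III develops the probing signal, the descent theorem and the control law. Section IV proves convergence, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

### A. Schrödinger Mathematical Model

On a separable complex Hilbert space $\mathcal H$, consider

$$i\psi_t=(H+\theta(t)B)\psi,\qquad \psi(0)=\psi_0,\qquad\|\psi_0\|=1, \tag{1}$$

with a real, piecewise constant input $\theta$.

**Assumption 1.** The operator $H$ is self-adjoint and bounded below, and $\operatorname{tr}e^{-\kappa H}<\infty$ for some $\kappa>0$. The operator $B$ is bounded and self-adjoint. The state $\psi_0$ has finite energy.

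The controller will use only differences of energies, so we normalize $H\ge0$. Write

$$b=\|B\|,\qquad \langle X\rangle_\chi=\langle\chi,X\chi\rangle,\qquad E(\chi)=\|H^{1/2}\chi\|^2,$$

with $E=+\infty$ outside the energy space $\mathcal V=D(H^{1/2})$. The embedding $\mathcal V\subset\mathcal H$ is compact, and $E$ is lower semicontinuous on $\mathcal H$. Moreover, $\chi_n\to\chi$ in $\mathcal V$ if and only if $\chi_n\to\chi$ in $\mathcal H$ and $E(\chi_n)\to E(\chi)<\infty$.

### B. Control Problem

The cost and its measurements are

$$y(t)=E(\psi(t)),\qquad Y_n=y(n)+\xi_n,\quad n=0,1,2,\dots \tag{2}$$

**Assumption 2.** The $\xi_n$ are uncorrelated, have zero mean, and have variance at most an unknown $\sigma^2$.

The measurement does not act on the state. This is the usual idealization for a large ensemble or a classical wave.

Let $\mathcal O$ be the closure in $\mathcal H$ of the states reachable from $\psi_0$ with inputs of any amplitude and duration. Define

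$$y^*=\min_{\chi\in\mathcal O}E(\chi),\qquad \mathcal M=\{\chi\in\mathcal O:E(\chi)=y^*\}. \tag{3}$$

The minimum exists by compactness. No controller can go below $y^*$, whatever it knows. Our goal is $y(t)\to y^*$ using only the samples $Y_n$.

## III. Extremum Seeking Control Design

### A. Energy Increments and Recurrence

A *pulse* is a real step function $w$ with compact support in $[0,\infty)$. Its size is $|w|=\|w\|_{L^1}+\mathrm{TV}(w)$, where the total variation includes the first and last jumps. Put $w^t=w\mathbf 1_{[0,t)}$. Let $U_w(t)$ be the propagator of (1), and let $W(w)=e^{iTH}U_w(T)$ for any $T$ beyond the support.

Suppose $w=u_j$ on $[t_{j-1},t_j)$, and put $\chi(t)=U_w(t)\chi$. Since $\langle H+u_jB\rangle$ is conserved on that interval, the energy increment is

$$F(w,\chi):=E(W(w)\chi)-E(\chi)=\sum_j u_j\big(\langle B\rangle_{\chi(t_{j-1})}-\langle B\rangle_{\chi(t_j)}\big). \tag{4}$$

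Thus $F(w^t,\chi)$ is jointly continuous in $t$, in the values and switching times of $w$, and in $\chi$ for the norm of $\mathcal H$. Summation by parts gives $F(w,\chi)=\langle A(w)\rangle_\chi$, where

$$A(w)=\sum_t\big(w(t+)-w(t-)\big)U_w(t)^*BU_w(t).$$

Let $\mathcal A$ be the Banach $*$-algebra of bounded operators that preserve $D(H)$ and have bounded commutator with $H$, normed by $\|X\|+\|[H,X]\|$. By interpolation, it acts continuously on $\mathcal V$. Duhamel's formula and $[H,W(w)]=W(w)A(w)$ give

$$\|A(w)\|\le b\,\mathrm{TV}(w),\qquad \|W(w)-I\|_{\mathcal A}\le b|w|. \tag{5}$$

The Dyson series gives

$$A(sw)=\sum_{j\ge1}s^jA_j(w),\qquad \|A_j(w)\|\le\frac{(2b|w|)^j}{(j-1)!}. \tag{6}$$

In particular, $s\mapsto W(sw)$ is analytic in $\mathcal A$. We write $F_j(w,\chi)=\langle A_j(w)\rangle_\chi$. For a delayed pulse, $F_j(w(\cdot-t),\chi)=F_j(w,e^{-itH}\chi)$.

**Lemma 1.** Let $R(m)=\lceil\exp\exp(m^5)\rceil$. There is $m_0$, depending on the plant, with the following property. For all integers $m\ge m_0$, all $|u|\le1$ and all $\tau>0$, some integer $1\le P\le R(m)$ satisfies

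$$\|e^{-iP\tau(H+uB)}\chi-\chi\|\le1/m\quad\text{whenever }\|\chi\|=1,\ E(\chi)\le m.$$

*Proof.* The component of $\chi$ on which $H+uB>m^4$ has squared norm at most $(m+2b)/m^4$. This is at most $(4m)^{-2}$ for large $m$. By the min–max principle, $H+uB$ has at most $d=e^{\kappa(m^4+b)}\operatorname{tr}e^{-\kappa H}$ eigenvalues $\lambda\le m^4$. Dirichlet's simultaneous approximation theorem gives $P\le(13m)^d$ with $|e^{-iP\tau\lambda}-1|\le1/(2m)$ for all of them. For large $m$, $(13m)^d\le R(m)$. ∎

We enlarge $m_0$ so that $m_0\ge\max\{2,2b,\sigma\}$.

The same argument applies to any fixed real $u$. It shows that $e^{i\tau(H+uB)}$ is a strong limit of forward propagators $e^{-i(P-1)\tau(H+uB)}$. Hence $\mathcal O$ is an orbit closure of a group of unitaries. It is invariant under propagators and their inverses, and it is the closed reachable set of each of its points.

### B. Additive Probing Signal and Demodulation

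The next lemma takes the place of the gradient and Hessian estimates in [4].

**Lemma 2.** Let $\mathcal W$ be a finite set of pulses supported in $[0,T]$, where $T\ge1$ is an integer, and let $m\ge2$ be an integer. Without knowledge of the plant, one can construct

- an integer $D\ge T$,
- a pulse $S$ supported in $[0,D]$ with $|S|\le1/m$, and
- functions $\hat F(w)$, $w\in\mathcal W$, of the samples taken during these $D$ time units,

with the following property. Suppose $m\ge m_0$, and $S$ is applied from a fixed integer time at which the energy is at most $m$. Let $\psi_{\rm end}$ be the state $D$ time units later. Outside an event of probability at most $1/m$ that depends only on the noise,

$$|\hat F(w)-F(w,\psi_{\rm end})|\le1/m\qquad\text{for all }w\in\mathcal W.$$

*Proof.* Write $\mathcal W=\{w_1,\dots,w_q\}$ and $M=m(1+\max_l|w_l|)$. An *order-$r$ experiment* has the stated properties, except that it forecasts each $F_j(w,\psi_{\rm end})$, $j\le r$, to within $1/m$.

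It suffices to construct these experiments. Indeed, choose $r\ge1$ with $\sum_{j>r}M^j/(j-1)!\le1/(2m)$, run the order-$r$ experiment with parameter $2rm$, and add its forecasts.

We use induction on $r$, for all $\mathcal W$ and $m$ at once. Order zero requires no action.

**Parameters.** Put $C=Me^M$. When $m\ge m_0$, this bounds $|w_l|$, $b|w_l|$ and $\sum_j\|A_j(w_l)\|$. Define in turn

$$\gamma=\frac1{50C^2m},\qquad \bar R=R(\lceil1/\gamma\rceil),\qquad L=2q\bar R,$$

$$s_L=\gamma,\qquad s_{i-1}=\tfrac12\gamma s_i^r\quad(2\le i\le L),\qquad \eta=\gamma s_1^r,$$

$$N=\lceil8m^3L/\eta^2\rceil,\qquad m'=\lceil r/\eta\rceil\ge50m.$$

Then $\sum_{i'<i}s_{i'}\le\gamma s_i^r$ and $\sum_is_i\le2\gamma$.

Set $d_l=(T+2N)(4\bar R)^l$ and $D'=4\bar Rd_q$. The $L$ times

$$t_{l,n}=D'-nd_l,\qquad1\le l\le q,\quad1\le n\le2\bar R,$$

are distinct multiples of $T+2N$ in $(0,D')$. Number them increasingly as $t_1,\dots,t_L$. If $t_i=t_{l,n}$, put $v_i=w_l(\cdot-t_i)$.

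**Probing.** First run the order-$(r-1)$ experiment with parameter $m'$ for all the pulses $v_i$ and $w_l(\cdot-D')$. Call its final state $\chi$, and note that $E(\chi)\le m+1\le1/\gamma$. Restart the clock and apply $\sum_is_iv_i$ on $[0,D']$. The entire signal has size at most $1/m'+2C\gamma\le1/m$.

**Demodulation.** The energy is constant between pulses. Let $\Delta_i$ be the mean of the $N$ samples starting at $t_i+T$, minus the mean of the $N$ samples ending at $t_i$. Its noise has variance at most $4\sigma^2/N$. By Chebyshev's inequality, all $L$ noise terms are at most $\eta$ in modulus, except with probability $1/(2m)$. We exclude that event and the exceptional event of the lower-order experiment.

Define

$$z_i=s_i^{-r}\Big(\Delta_i-\sum_{j<r}s_i^j\hat F_j(v_i)\Big).$$

The expression in parentheses differs from $s_i^rF_r(v_i,\chi)$ for four reasons:

1. Noise contributes at most $\eta\le\gamma s_i^r$.
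2. The lower-order forecasts contribute at most $r/m'\le\gamma s_i^r$.
3. Terms of order above $r$ contribute at most $Cs_i^{r+1}\le C\gamma s_i^r$.
4. Earlier pulses move the state away from free evolution by at most $C\gamma s_i^r$. This contributes at most $2(Cs_i)(C\gamma s_i^r)\le2C\gamma s_i^r$.

Return to the labels $(l,n)$ and put $x_{l,n}=F_r(w_l,e^{-i(D'-nd_l)H}\chi)$ for $n\ge0$. We have shown that

$$|z_{l,n}-x_{l,n}|\le\delta:=5C\gamma,\qquad1\le n\le2\bar R. \tag{7}$$

**Forecast.** Fix $l$ and omit it from the subscripts. Choose $1\le P\le\bar R$ to minimize $\max_{1\le n\le\bar R}|z_{n+P}-z_n|$, and output $\hat F_r(w_l)=z_P$.

Lemma 1 with $u=0$ and $\tau=d_l$ gives $P^*\le\bar R$ such that $|x_{n+P^*}-x_n|\le2C\gamma\le\delta$ for every $n$. By (7), the minimum defining $P$ is at most $3\delta$. Hence $|x_{P^*+P}-x_{P^*}|\le5\delta$, and

$$|z_P-x_0|\le|z_P-x_P|+|x_P-x_{P+P^*}|+|x_{P+P^*}-x_{P^*}|+|x_{P^*}-x_0|\le8\delta.$$

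For $j<r$, output the lower-order forecast for $w_l(\cdot-D')$.

Finally, $\|\psi_{\rm end}-e^{-iD'H}\chi\|\le2C\gamma$, which adds at most $4C^2\gamma$ to each error. Every error is therefore at most $\max\{8\delta,1/m'\}+4C^2\gamma<1/m$. ∎

### C. Descent via Compact Target Systems

We next show that low-overshoot pulses exist for the forecasts to find.

**Theorem 1 (no energy barriers).** Under Assumption 1, for every $\psi\in\mathcal O\cap\mathcal V$ and $\varepsilon>0$, there is a pulse $w$ with dyadic rational values and switching times such that

$$\|w\|_\infty\le\varepsilon,\qquad\max_tF(w^t,\psi)<\varepsilon,\qquad E(W(w)\psi)<y^*+\varepsilon.$$

The last inequality does not follow from (3) alone, because $E$ is not continuous on $\mathcal H$. We prove the theorem after three lemmas. Throughout, $\psi$ and $\varepsilon$ are fixed.

#### 1) Admissible directions

Let $\Omega=\{\chi\in\mathcal V:\|\chi\|=1,\ E(\chi)<E(\psi)+\varepsilon\}$. For $\chi,\zeta\in\Omega$, write $\chi\rightsquigarrow\zeta$ if $\zeta$ is a $\mathcal V$-limit of endpoints of trajectories that start at $\chi$, stay in $\Omega$, and have $|\theta|\le\varepsilon$.

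By (4)–(5), such a trajectory stays in $\Omega$ after a small $\mathcal V$-perturbation of its initial state, and its endpoint moves continuously. The relation is therefore transitive. Recurrence and conservation of energy give $\chi\rightsquigarrow e^{itH}\chi$ for all real $t$.

Let $\mathfrak u$ consist of the skew-adjoint $X\in\mathcal A$ with the following property: for all real $s$, we have $\chi\rightsquigarrow e^{sX}\chi$ whenever the arc $\{e^{\rho sX}\chi:0\le\rho\le1\}$ lies in $\Omega$.

**Lemma 3.** The set $\mathfrak u$ is a real Lie algebra, invariant under conjugation by $e^{itH}$. It contains $-iB_\tau$ for every $\tau>0$, where $B_\tau=\tau^{-1}\int_0^\tau e^{itH}Be^{-itH}dt$. If $X_n\in\mathfrak u$ and both $X_n$ and $[H,X_n]$ converge strongly, then $\lim X_n\in\mathfrak u$.

*Proof.* Invariance under real scalars is immediate. Invariance under conjugation follows from transitivity.

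An arc in $\Omega$ is compact, so every path of unit vectors sufficiently close to it in $\mathcal V$ also lies in $\Omega$. The products

$$(e^{X/n}e^{X'/n})^{\lfloor sn\rfloor},\qquad(e^{X/n}e^{X'/n}e^{-X/n}e^{-X'/n})^{\lfloor sn^2\rfloor}$$

converge in $\mathcal A$ to $e^{s(X+X')}$ and $e^{s[X,X']}$, locally uniformly in $s\ge0$. Each factor tends to the identity. Transitivity, with sign changes for $s<0$, shows that $\mathfrak u$ is a Lie algebra.

For $w=\tau^{-1}\mathbf 1_{[0,\tau)}$, we have $W(\pm w/n)=I\mp iB_\tau/n+O(n^{-2})$ in $\mathcal A$. Each such factor is a small pulse followed by a reversed free evolution. The energy varies by $O(1/n)$ along it. Taking powers as above gives $-iB_\tau\in\mathfrak u$.

For the last assertion, closedness of $H$ gives $X=\lim X_n\in\mathcal A$. We have $e^{sX_n}\chi\to e^{sX}\chi$ in $\mathcal H$, locally uniformly in $s$. The identity

$$E(e^{sX_n}\chi)=E(\chi)+\int_0^s\langle[H,X_n]\rangle_{e^{\rho X_n}\chi}\,d\rho$$

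shows that the energies also converge locally uniformly. The approximating arcs thus lie in $\Omega$ for large $n$, and their endpoints converge in $\mathcal V$. ∎

#### 2) Compact target systems

Put $\mathfrak g=\mathfrak u+i\mathfrak u$. Choose a maximal commuting set $\mathfrak a$ of self-adjoint elements of $\mathfrak g$ that commute with $H$, and let $\mathfrak t=\mathbb RH+\mathfrak a$. The space $\mathcal H$ is an orthogonal sum of finite-dimensional joint eigenspaces of $\mathfrak t$. The corresponding linear functionals $\nu$ on $\mathfrak t$ are the *weights*. Only finitely many weights have $\nu(H)$ below a given bound.

For a real linear functional $\alpha$ on $\mathfrak t$, let

$$\mathfrak g_\alpha=\{X\in\mathfrak g:[a,X]=\alpha(a)X\text{ for all }a\in\mathfrak t\}.$$

Maximality gives $\mathfrak g_0=\mathfrak a+i\mathfrak a$. The set of *roots* is $\Sigma=\{\alpha\ne0:\mathfrak g_\alpha\ne0\}$.

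For finite $\Phi\subset\Sigma$, let $\mathfrak l_\Phi$ be the Lie algebra generated by the $\mathfrak g_{\pm\alpha}$, $\alpha\in\Phi$. Put $\mathfrak k_\Phi=\mathfrak l_\Phi\cap\mathfrak u$, and let $K_\Phi$ be the group generated by $\exp\mathfrak k_\Phi$. Let $\mathbb T$ be the strong closure of $e^{i\mathfrak t}$. It is a compact metrizable abelian group that commutes with $H$.

**Lemma 4.**

(i) Each $\mathfrak l_\Phi$ is finite-dimensional and semisimple, and $K_\Phi$ is compact and connected.

(ii) Every point of $\mathcal O$ is a limit in $\mathcal H$ of vectors $gU\psi$, with $g\in\mathbb T$ and $U$ in some $K_\Phi$.

*Proof.* (i) Let $0\ne X\in\mathfrak g_\alpha$ with $\alpha\in\Sigma$. Then $[X,X^*]\in\mathfrak a$. We claim that $c:=\alpha([X,X^*])>0$.

After exchanging $X$ and $X^*$ if necessary, $\alpha(H)\ge0$. Some power of $X^*$ then kills each weight vector. The last nonzero vector of a nontrivial such string is a weight vector $v$ with $X^*v=0$ and $Xv\ne0$. Hence $[X,X^*]v=-dv$ with $d>0$, and induction gives

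$$\|X^{n+1}v\|^2=(n+1)(d-nc/2)\|X^nv\|^2.$$

If $c\le0$, this contradicts the boundedness of $X$.

Rescale $X$ so that the *coroot* $\alpha^\vee=[X,X^*]$ satisfies $\alpha(\alpha^\vee)=2$. Then $X,\alpha^\vee,X^*$ span a copy of $\mathfrak{sl}_2$. Since $[\alpha^\vee,X^n]=2nX^n$ and $\alpha^\vee$ is bounded, $X$ is nilpotent. Every root vector therefore generates a finite-dimensional $\mathfrak{sl}_2$-module. In particular,

$$\beta(\alpha^\vee)\in\mathbb Z,\qquad\beta-\beta(\alpha^\vee)\alpha\in\Sigma\qquad(\beta\in\Sigma). \tag{8}$$

Also $\dim\mathfrak g_\alpha=1$. Otherwise some nonzero $X'\in\mathfrak g_\alpha$ has $\alpha([X^*,X'])=0$, so that $[X^*,[X^*,X']]=0$. This is impossible for a vector of weight two in a finite-dimensional module.

The algebra $\mathfrak l_\Phi$ is closed under adjoints and is spanned by iterated brackets of its generators. Those of weight zero lie in $[\mathfrak g_\alpha,\mathfrak g_{-\alpha}]$ for some $\alpha\in\Phi$. Its zero-weight part is thus the complexification of

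$$\mathfrak h_\Phi=\operatorname{span}_{\mathbb R}\{\alpha^\vee:\alpha\in\Phi\},$$

and $\mathfrak h_\Phi$ contains the coroot of every root of $\mathfrak l_\Phi$.

Distinct roots $\beta,\beta'$ of $\mathfrak l_\Phi$ cannot agree on $\mathfrak h_\Phi$. If they did, then $\beta'(\beta^\vee)=2$, so $\beta'-\beta$ would be a root of $\mathfrak l_\Phi$ that vanishes on its own coroot. The integers $\beta(\alpha^\vee)$, $\alpha\in\Phi$, are bounded by $2\|\alpha^\vee\|$. So $\mathfrak l_\Phi$ has finitely many roots and is finite-dimensional.

The operator norm on $\mathfrak k_\Phi$ is invariant, so $\mathfrak k_\Phi$ is a compact Lie algebra. It equals its derived algebra because $X=[\alpha^\vee,X]/2$. It is therefore semisimple, and $K_\Phi$ is compact by Weyl's theorem.

(ii) By Lemma 3, $\mathfrak u$ is invariant under conjugation by $\mathbb T$. For $X\in\mathfrak u$ and real continuous $p$, it also contains the strong integral $\int_{\mathbb T}p(g)\,gXg^{-1}dg$. Take nonnegative trigonometric polynomials $p$ that form an approximate identity. The resulting operators converge strongly to $X$, and each belongs to some $i\mathfrak a+\mathfrak k_\Phi$.

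Since $\mathbb T$ normalizes each $K_\Phi$, the union $\bigcup_\Phi\mathbb TK_\Phi$ is a group. By the previous paragraph, its strong closure in the unitary group contains $\exp\mathfrak u$. As $B_\tau\to B$ strongly when $\tau\to0$, this closure contains $e^{-itB}$. By Trotter's formula, it contains every $e^{-it(H+uB)}$. ∎

The derivation $[H,\cdot]$ of the semisimple algebra $\mathfrak l_\Phi$ is inner, kills $\mathfrak h_\Phi$, and has real eigenvalues. Hence there is $h\in\mathfrak h_\Phi$ such that

$$\beta(h)=\beta(H)\ \text{ for all roots }\beta\text{ of }\mathfrak l_\Phi,\qquad H-h\ \text{ commutes with }K_\Phi. \tag{9}$$

#### 3) A bounded substitute for the energy

The norm of $h$ can grow with $\Phi$. The next lemma gives a truncation that works for all large $\Phi$ at once.

**Lemma 5.** For every finite $\Phi_0\subset\Sigma$, some finite real combination $a$ of coroots satisfies

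$$\alpha(a)=\alpha(H)\quad(\alpha\in\Phi_0),\qquad|\alpha(a)|\le|\alpha(H)|\quad(\alpha\in\Sigma).$$

*Proof.* Finitely many roots in a $d$-dimensional space generate a semisimple algebra of rank at most $d$. Their number is thus bounded in terms of $d$. Together with (8), this says that $\Sigma$ is a locally finite root system.

We use the classification in [18, Theorem 8.4]: every infinite irreducible component is of classical type over an infinite index set. In type $A$, its roots are the $\epsilon_j-\epsilon_l$, $j\ne l$, and its coroots span the finitely supported sequences with sum zero. In the other types, its roots are all $\pm\epsilon_j\pm\epsilon_l$, $j\ne l$, possibly together with $\pm\epsilon_j$ or $\pm2\epsilon_j$. Their coroots span all finitely supported sequences.

Roots of one component vanish on coroots of another. We may therefore treat separately each component that meets $\Phi_0$. For a finite component, use (9).

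For an infinite component, represent $\alpha\mapsto\alpha(H)$ by a real sequence $(h_j)$. We claim that each bounded interval contains $h_j$ for only finitely many $j$. Choose a weight $\nu$ that is nonzero on $(\epsilon_1-\epsilon_2)^\vee$. For $l\ne1,2$,

$$(\epsilon_1-\epsilon_2)^\vee=(\epsilon_1-\epsilon_l)^\vee+(\epsilon_l-\epsilon_2)^\vee.$$

So at least one of $\nu\pm(\epsilon_1-\epsilon_l)$ and $\nu\pm(\epsilon_l-\epsilon_2)$ is a weight. Different $l$ give different weights, and only finitely many weights have energy below a given bound. This proves the claim.

Take an odd, compactly supported, 1-Lipschitz function $f$ that fixes all the $h_j$ occurring in $\Phi_0$. Outside type $A$, the sequence $a_j=f(h_j)$ has the required properties.

In type $A$, we must also make its sum zero. Choose $l$ with $|h_l|$ so large that the tent $(|h_l|/2-|x-h_l|)_+$ has support disjoint from that of $f$ and has height at least $|\sum_jf(h_j)|$. Adding to $f$ a suitable multiple of this tent, with coefficient in $[-1,1]$, cancels the sum and preserves the Lipschitz bound. ∎

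#### 4) Proof of Theorem 1

We use three facts about a compact connected semisimple group $K$. Give $i\mathfrak k$ the Killing inner product and fix a system of positive roots on $\mathfrak h$. Let $x^-$ be the unique antidominant point on the adjoint orbit of $x$.

(a) If $z\in\mathfrak h$ is dominant, then $(x^-,z)\le(x,z)$ [19].

(b) For $a\in\mathfrak h$, we have $|(x^--\tilde x^-,a)|\le\max_{U\in K}|(x-\tilde x,UaU^{-1})|$.

(c) On an adjoint orbit, a linear function has connected level sets [15], and hence connected sublevel sets.

Fact (b) is a form of the Berezin–Gelfand inequality [20]. To check it, note that singular elements have codimension at least three. By continuity, we may assume that the segment $x_t$ from $\tilde x$ to $x$ is regular. Write $x_t=U_tx_t^-U_t^{-1}$ smoothly. Then $\frac d{dt}(x_t^-,a)=(\dot x_t,U_taU_t^{-1})$, and integration gives (b).

**Choice of the group.** Choose $\Lambda>0$ with $2\langle H\mathbf 1_{H>\Lambda}\rangle_\psi<\varepsilon/2$. Let $\Phi_0$ be the finite set of roots that are differences of two weights of energy at most $\Lambda$. Take $a$ from Lemma 5, and choose $\delta>0$ with $2\delta(\Lambda+2\|a\|)<\varepsilon/2$.

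Apply Lemma 4(ii) to a point of $\mathcal M$. Since $\mathbb T$ preserves energy, we obtain $K=K_\Phi$, an element $U_0\in K$ and a unit vector $\phi$ with

$$E(\phi)=y^*,\qquad\|U_0\psi-\phi\|\le\delta.$$

Enlarge $\Phi$ so that $a\in\mathfrak h_\Phi$. Choose positive roots for which the element $h$ in (9) is dominant. By Lemma 5, $h-a$ is also dominant.

**The bounded observable.** Decompose the finite-dimensional eigenspaces of $H-h$ into irreducible $K$-modules. On each module, let $H_-$ and $a_-$ be the scalars by which $H$ and $a$ act on its lowest weight vector. This defines operators that commute with $K$ and satisfy $H_-\ge0$ and $\|a_-\|\le\|a\|$.

Every weight space of such a module is spanned by vectors obtained from the lowest one by applying positive root vectors. If their roots are $\beta_1,\dots,\beta_n$, then on that weight space

$$H-H_-=\sum_j\beta_j(H),\qquad a-a_-=\sum_j\beta_j(a).$$

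Thus $|a-a_-|\le H-H_-$. If the weight has energy at most $\Lambda$, so do all the intermediate weights. In that case every $\beta_j$ lies in $\Phi_0$, and $a-a_-=H-H_-$. The bounded operator $Z=\min(H_-,\Lambda)-a_-+a$ therefore satisfies

$$0\le H-Z\le2H\mathbf 1_{H>\Lambda}. \tag{10}$$

**The least energy on the compact orbit.** Define $\mu(\chi)\in i\mathfrak k_\Phi$ by $(\mu(\chi),z)=\langle z\rangle_\chi$. This map is $K$-equivariant. Choose $\psi_-\in K\psi$ and $\phi_-\in K\phi$ with antidominant images under $\mu$.

By (b), $|\langle a\rangle_{\psi_-}-\langle a\rangle_{\phi_-}|\le2\delta\|a\|$. The operator $Z-a$ commutes with $K$ and has norm at most $\Lambda+\|a\|$. Hence

$$\langle Z\rangle_{\psi_-}\le\langle Z\rangle_{\phi_-}+2\delta(\Lambda+2\|a\|)<y^*+\varepsilon/2.$$

Here we used $\langle Z\rangle_{\phi_-}\le E(\phi_-)\le E(\phi)$, which follows from (10), (9) and (a).

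Next, $H-Z$ is the dominant element $h-a$ plus an operator that commutes with $K$. By (a) and (10),

$$\langle H-Z\rangle_{\psi_-}\le\langle H-Z\rangle_\psi<\varepsilon/2.$$

Adding the two estimates gives $E(\psi_-)<y^*+\varepsilon$.

**The descent path.** By (9), $E(U\psi)$ equals $(U\mu(\psi)U^{-1},h)$ plus a constant. By (a) and (c), a path in the adjoint orbit joins $\mu(\psi)$ to $\mu(\psi)^-$ with energy below $E(\psi)+\varepsilon$.

Lift this path to $K$, starting at the identity and ending at some $U$. Replace the lift by finitely many short exponential arcs that obey the same strict bound. Since $\mathfrak k_\Phi\subset\mathfrak u$, we get $\psi\rightsquigarrow U\psi$, while $E(U\psi)=E(\psi_-)<y^*+\varepsilon$. This gives the required pulse. Continuity in (4) allows its values and switching times to be made dyadic. ∎

### D. Extremum Seeking Control Law

The controller works in stages $[T_k,T_{k+1})$. Start with $T_1=0$ and $n_0=1$, and define

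$$J_k=T_kn_{k-1},\qquad p_k=2^k(1+J_k)^3,\qquad R_k=R(p_k),\qquad m_k=R_kp_k.$$

Let $n_k$ be the least power of two greater than $R_kT_k+n_{k-1}$. Let $\mathcal W_k$ be the finite set of pulses supported in $[0,n_k]$, bounded by one, whose values and switching times lie in $n_k^{-1}\mathbb Z$.

Take $S_k$ and $D_k$ from Lemma 2 for $(\mathcal W_k,m_k)$, and put $T_{k+1}=T_k+R_kD_k+n_k$. This schedule depends on neither the plant nor the data. Stage $k$ has two parts.

1. **Probe.** Run the experiment $S_k$ a total of $R_k$ times in succession. Let $G_k$ be the maximum of zero and all forecast gains $-\hat F(w)$, over all repetitions and all $w\in\mathcal W_k$.

2. **Act.** Using the forecasts from the last repetition, find the first $w\in\mathcal W_k$, in a fixed order, such that

$$\hat F(w)\le-\tfrac12G_k,\qquad\max_{t\in n_k^{-1}\mathbb N}\hat F(w^t)\le G_k,\qquad\|w\|_\infty\le G_k. \tag{11}$$

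If such a pulse exists, apply it during the remaining $n_k$ time units and call the stage *successful*. Otherwise, apply zero.

## IV. Convergence Analysis

**Theorem 2.** For every plant and noise satisfying Assumptions 1 and 2, the controller of Section III-D satisfies $|\theta|\le1$ and, almost surely,

$$\lim_{t\to\infty}y(t)=y^*,\qquad\lim_{t\to\infty}\operatorname{dist}_{\mathcal V}(\psi(t),\mathcal M)=0,\qquad\lim_{t\to\infty}\theta(t)=0.$$

*Proof.* **Accumulated effect of probing.** Let $\bar\theta$ be the applied input with all probing replaced by zero. Put

$$\Pi_k=U_{\bar\theta}(T_k),\qquad\chi_k=\Pi_k^{-1}\psi(T_k)\in\mathcal O.$$

On $[0,T_k)$, the input $\bar\theta$ takes values $u_1,\dots,u_{J_k}\in[-1,1]$ on consecutive intervals of length $\tau=1/n_{k-1}$. By (5), $\|\Pi_k^{\pm1}\|_{\mathcal A}\le1+2bJ_k$.

The whole probing signal of stage $k$ has size at most $R_k/m_k=1/p_k$. Let $W_k$ be its operator $W$. Then $\chi_{k+1}=\Pi_k^{-1}W_k\Pi_k\chi_k$, and

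$$\|\Pi_k^{-1}W_k\Pi_k-I\|_{\mathcal A}\le b(1+2bJ_k)^2/p_k.$$

These bounds are summable. So $\chi_k$ converges in $\mathcal V$ to some $\chi_\infty\in\mathcal O$, for every realization of the noise.

Consider the states

$$\varphi_j=U_{\bar\theta}(j\tau)\chi_k,\qquad0\le j\le J_k.$$

They run from $\varphi_0=\chi_k$ to $\varphi_{J_k}=\psi(T_k)$. For large $k$, their energies are at most $E(\chi_k)+2bJ_k\le p_k$. Probing adds at most $b/p_k$, so Lemma 2 applies to every repetition in every sufficiently late stage.

The exceptional events of such a stage have total probability at most $1/p_k$. By the Borel–Cantelli lemma, almost surely all forecasts in all sufficiently late stages are accurate to $1/m_k$. Fix such a realization.

**Learning the optimal value.** Put $\vartheta_k=y(T_k)-y^*\ge0$. We claim that

$$G_k-\vartheta_k\to0. \tag{12}$$

Every pulse leads to a state in $\mathcal O$, so $G_k\le\vartheta_k+(1+b)/p_k$ for large $k$.

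For the reverse bound, fix $0<\varepsilon<1$. Theorem 1 gives a dyadic pulse $w$, bounded by one, with $E(W(w)\chi_\infty)<y^*+\varepsilon$. This pulse belongs to $\mathcal W_{k-1}$ for all large $k$.

Apply Lemma 1 with $m=p_k$, $u=0$ and time step $D_k$. After some number $P\le R_k$ of repetitions, the state $\psi'$ is within $(1+b)/p_k$ of $\psi(T_k)$.

Apply Lemma 1 again with $m=p_k$, $u=u_j$ and time step $\tau$, obtaining $P_j\le R_k$. Holding the input $u_j$ for time $(P_j-1)\tau$ takes $\varphi_j$ to within $1/p_k$ of $\varphi_{j-1}$. Let $v$ consist of these pieces in the order $j=J_k,\dots,1$. Its duration is at most $R_kT_k$.

Starting from $\psi'$, the states at the ends of these pieces follow $\varphi_{J_k},\dots,\varphi_0$ to within $(J_k+1+b)/p_k$. Comparing (4) for $v$ and for $\bar\theta$ gives

$$\big|F(v,\psi')-\big(E(\chi_k)-y(T_k)\big)\big|\le\frac{4bJ_k(J_k+1+b)}{p_k}\longrightarrow0.$$

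The state at the end of $v$ tends to $\chi_\infty$ in $\mathcal H$. Hence $v$ followed by $w$ has energy increment at most $-\vartheta_k+\varepsilon+o(1)$.

This concatenation belongs to $\mathcal W_k$. The controller therefore forecasts its effect after repetition $P$, and $G_k\ge\vartheta_k-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, (12) follows.

**Convergence at the stage times.** For large $k$, (5) and (11) give

$$\vartheta_{k+1}\le\vartheta_k+\frac{1+b}{p_k}-\frac{G_k}2\,\mathbf 1_{\{\text{stage }k\text{ is successful}\}}. \tag{13}$$

The positive errors are summable, so $\vartheta_k$ has a limit $\vartheta\ge0$. By (12), $G_k\to\vartheta$.

Suppose that $\vartheta>0$. By (13), only finitely many stages are successful. After the last one, the input consists of probing signals of summable size. By (5), $e^{itH}\psi(t)$ converges in $\mathcal V$ to some $\phi$. Thus $\psi(t)$ approaches the compact set

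$$\mathcal Z=\overline{\{e^{-itH}\phi:t\in\mathbb R\}}\subset\mathcal O,$$

on which $E=y^*+\vartheta$.

At each $\chi\in\mathcal Z$, Theorem 1 gives a dyadic pulse with

$$F(w,\chi)<-\tfrac23\vartheta,\qquad\max_tF(w^t,\chi)<\tfrac13\vartheta,\qquad\|w\|_\infty\le\min\{1,\tfrac13\vartheta\}.$$

These inequalities persist in a neighborhood of $\chi$. Finitely many such neighborhoods cover $\mathcal Z$, and the corresponding pulses eventually all belong to $\mathcal W_k$. Every sufficiently late stage then has a pulse that passes (11). This is a contradiction, so $\vartheta=0$.

**Convergence at all times.** During probing, $|\theta|\le1/p_k$ and $|y(t)-y(T_k)|\le b/p_k$. During an accepted pulse, $|\theta|\le G_k$. Condition (11) bounds the energy at the grid times, and (4) bounds its change between them by $2bG_k$. Throughout every late stage, therefore,

$$0\le y(t)-y^*\le\vartheta_k+(1+2b)G_k+(1+b)/p_k.$$

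Hence $y(t)\to y^*$ and $\theta(t)\to0$.

Finally, along any sequence $t_n\to\infty$, a subsequence of $\psi(t_n)$ converges in $\mathcal H$ to a point of $\mathcal O$. By lower semicontinuity, this point lies in $\mathcal M$. The energies converge to its energy, so the convergence holds in $\mathcal V$. ∎

The design also handles an unknown quadratic cost that is conserved by the free motion, such as one minus the population of a target eigenstate.

**Corollary 1.** Under Assumptions 1 and 2, replace the cost in (2) by $y=\langle Q\rangle_\psi$, where $Q$ is unknown, bounded, self-adjoint and commutes with $e^{itH}$. Keep only the first test in (11). Then, almost surely, $y(t)\to\inf_{\mathcal O}\langle Q\rangle$ as $t\to\infty$ outside a fixed set of times of density zero.

*Proof.* Define the increments using $A(w)=W(w)^*QW(w)-Q$. They satisfy (6) with a larger constant in place of $b$, and $\|A(w)\|\le2b\|Q\||w|$. Lemma 2 thus holds after enlarging $m_0$. The first step in the proof of Theorem 2 is unchanged.

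The cost is now continuous on $\mathcal H$. In the second and third steps, Theorem 1 can therefore be replaced by the density in $\mathcal O$ of the states reached from any point of $\mathcal O$ by dyadic inputs bounded by one. To verify this density, note that the strong closure of their propagators in the unitary group is a group, by recurrence. It contains $e^{-itH}$ and $e^{-it(H+B)}$, and hence every propagator, by Trotter's formula.

Consequently, $y$ converges to the infimum along the probing intervals. The remaining intervals have density zero because $n_k/(R_kD_k)\le1/R_k\to0$. ∎

## V. Examples

The following examples are analytical. The schedule of Section III-D grows too quickly to simulate.

**A particle in an unknown potential.** On a bounded connected open set in $\mathbb R^d$, consider

$$i\psi_t=-\Delta\psi+V_0(x)\psi+\theta(t)V_1(x)\psi$$

with Dirichlet conditions and unknown real $V_0,V_1\in L^\infty$. Assumption 1 holds for every normalized $\psi_0\in H_0^1$. If the ground state is approximately reachable in $L^2$, Theorem 2 gives convergence to it in $H_0^1$, up to phase. This reachability condition is necessary for any controller. It holds for all initial states under the criterion of [6], and approximate controllability is generic in the settings of [21]. If a symmetry excludes the ground state, the same controller reaches the least energy that remains available.

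**Derivatives of fixed order are insufficient.** Take $H=-\partial_x^2$ with the homogeneous boundary conditions of [4]. Its eigenvalues are $\lambda_j=\pi^2(j+\frac12)^2$, with eigenvectors $\phi_j$. Fix $n\ge2$, let $\psi_0=\phi_1$, and let $B$ be the adjacency operator of the path

$$\phi_1-\phi_2-\cdots-\phi_n-\phi_0.$$

The gaps along this path are distinct, so $y^*=\lambda_0$ by [6]. If the last link is removed, then $y^*=\lambda_1$ and $\psi_0$ is already optimal.

The coefficient $F_j(w,\phi_1)$ is a sum over closed walks of length $j$ from $\phi_1$. The two plants therefore have identical coefficients for every pulse and every $j<2n$. Even for $n=2$, the gradient and Hessian at zero input cannot distinguish them. This is akin to the traps of [22], and it explains why Lemma 2 uses unbounded order.

## VI. Conclusions

For bilinear Schrödinger systems with bounded coupling and a finite partition function, noisy energy samples along one trajectory suffice to attain the full-information optimum asymptotically. One controller does this for every such system and every finite-energy initial state. The underlying geometric fact is that the optimum can always be approached with arbitrarily small input amplitude and energy overshoot.

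The controller establishes what is possible and is not a practical design. Its stages grow extremely fast, and we prove neither a rate nor Lyapunov stability. The plant is also different from the boundary-actuated equation of [4], which is not a special case of (1). Efficient schedules, unbounded couplings, decoherence and measurement back-action are not treated here.
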